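# Equilibrium States of the Markov Cluster Process, Einstein Metrics and Eutactic Lattices

Claude

*Autonomous unpublished manuscript*

ABSTRACT

The Markov Cluster (*MCL*) process has *flip-flop states*, in which inflation exactly undoes expansion and no clustering emerges. This report asks which geometries such a state can have. The setting is that of positive symmetric invariant kernels on a compact connected homogeneous space. The states considered are *narrow*: the inflation parameter tends to its default value 2, and the columns concentrate on a single small scale with exponential decay. Such states are shown to be asymptotically Gaussian, and every limiting metric is an Einstein metric. Conversely, every nondegenerate invariant Einstein metric with positive Einstein constant occurs. On a torus, where all invariant metrics are Einstein, a second condition appears. The lattice must be semi-eutactic, and every eutactic lattice occurs. Each eutactic lattice also yields exact flip-flop matrices of finite order.

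*Mathematics Subject Classification:* 15B51, 53C25, 11H55, 62H30, 82B28.
*Keywords and Phrases:* Markov clustering, flip-flop state, Einstein metric, eutactic lattice, Migdal–Kadanoff recursion.

## 1. Introduction

The *MCL* process of van Dongen [4] alternates two operations on a column stochastic matrix. Expansion squares the matrix. Inflation $\Gamma_r$ raises the entries to the power $r$ and rescales the columns. The process usually approaches an idempotent matrix, which is read as a clustering. There are also matrices with $\Gamma_r(M^2)=M\neq M^2$. They form the class $L_2$ of [4], and are called flip-flop states in [5]. The examples in [4] have orders 2 to 5 and the symmetry of a ring graph. The same report observes that a square torus graph is as homogeneous as a ring, whereas the process can cut an oblong torus into its short rings.

A flip-flop state is a weighted graph on which the process favours no direction and no scale. *Which geometries can such a graph have?* To give this question a meaning, I let the nodes fill out a manifold, and keep the transitive symmetry of the examples in [4]. If the entries of a state behave like $\exp(-d_g^2/2h)$ with $h$ small, the Riemannian metric $g$ is called its shape. For narrow states (Definition 2) the answer is as follows.

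- Gaussian behaviour need not be assumed. It follows from the equilibrium equation, and the shape satisfies $\mathrm{Ric}(g)=\lambda g$, where $\lambda=\lim 3(r-2)/h$ (Theorem 1).
- Every nondegenerate invariant Einstein metric with $\lambda>0$ is a shape (Theorem 2).
- If $\lambda=0$, the space is a flat torus. Then $g^{-1}$ must be a nonnegative combination of the matrices $vv^T$, where $v$ runs over the shortest lattice vectors. If the coefficients can all be taken positive, then $g$ is a shape, and it is approximated by finite matrices of class $L_2$ (Theorems 3 and 4).

For example, the two-dimensional tori that occur are exactly the square and the hexagonal ones.

The reason is that expansion sums over the midpoints of two nodes. Positive Ricci curvature makes near-midpoints more plentiful, so flow spreads slightly faster than $\Gamma_2$ contracts it. Raising $r$ compensates by the same factor in every direction, so the surplus must be the same in every direction. On a torus the surplus is exponentially small, and comes from triangles that wind around a shortest closed geodesic.

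On invariant kernels the *MCL* step coincides with the recursion of Migdal [10] and Kadanoff [8] in statistical mechanics, in dimension $1+\log_2 r$. The closest earlier work belongs to that subject. Migdal found the fixed point for spheres by a formal expansion. Friedan [6] showed in perturbation theory that Einstein metrics give fixed points of sigma models in dimension $2+\epsilon$, so the expectation that they should appear is his. Rigorous work on the recursion, by Ito [7] and by Müller and Schiemann [12, 13], treats class functions on groups, in the range corresponding to $r\le2$. I know of no earlier proof of Theorem 1 or 2, and of no earlier link between either process and the eutactic lattices of Voronoi [15].

Section 2 fixes the terminology. Section 3 computes the effect of expansion on a Gaussian kernel, and Section 4 proves the linear estimate used in both directions of the correspondence. Section 5 shows that shapes are Einstein metrics, and Section 6 constructs flip-flop states. Tori are the subject of Section 7. The last section lists some open questions.

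## 2. Basic terminology

Let $G$ be a compact connected Lie group acting smoothly and transitively on a manifold $X$ of dimension $m\geq1$. Let $o$ be a base point, $H$ its stabiliser, and $\mu$ the invariant probability measure. Write $\mathcal B$ for the space of continuous, symmetric, $G$-invariant real functions on $X\times X$. Write $\mathcal S$ for the finite-dimensional space of invariant symmetric 2-tensors, identified with the $H$-invariant quadratic forms on $T_oX$. A **metric** is a positive definite element $g$ of $\mathcal S$, and $d_g$ is its distance. One background metric is fixed, with norm $|\cdot|$ and distance $d$.

**Definition 1** A **kernel** is a positive function $K\in\mathcal B$. Expansion and inflation are given by
$$K^2(x,y)=\int K(x,z)K(z,y)\,d\mu(z),\qquad \Gamma_rK(x,y)=\frac{K(x,y)^r}{\int K(z,y)^r\,d\mu(z)} .$$
A **flip-flop state** with inflation $r>0$ is a nonconstant kernel with $\Gamma_r(K^2)=K$. Its **potential** is $U=-\log(K/K(o,o))$.

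The denominator in $\Gamma_r$ does not depend on $y$. An idempotent kernel is constant, by the maximum principle, so this is the definition of the class $L_2$ with sums replaced by integrals.

**Definition 2** A sequence of flip-flop states with inflations $r_n\to2$ is **narrow** if there are numbers $h_n\to0$ and $A>0$ such that the potentials satisfy
$$U_n\le A\ \text{ where } d\le\sqrt{h_n},\qquad U_n\ge \frac{d}{A\sqrt{h_n}}-A\ \text{ everywhere.}$$
It has **shape** $g$ if $2h_nU_n\to d_g^2$ uniformly.

Rescaling $h_n$ rescales the shape. Narrowness excludes, for instance, states pulled back from a quotient of lower dimension.

### Miscellaneous notation

The index $n$ is usually dropped. The letter $C$ denotes constants independent of $h$, and estimates are meant for small $h$. Put
$$u=d/\sqrt h,\qquad V_\gamma=d_\gamma^2/2h,\qquad \varepsilon=h^2\log(1/h).$$
A ball of radius $t\le1$ has measure comparable to $t^m$, and the upper bound holds for all $t$.

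Identify $T_oX$ with an $H$-invariant complement of the Lie algebra of $H$ in that of $G$, and put $\chi(v)=\exp(v)\,o$. This map is a chart near $0$, and $d(o,\chi(v))\le|v|$ for all $v$. For $w\in\mathcal B$ define
$$\hat w(\zeta)=w\bigl(o,\chi(\sqrt h\,\zeta)\bigr).$$
The function $\hat w$ is $H$-invariant. It is also even, since $\exp(-v)$ carries $(\chi(v),o)$ to $(o,\chi(-v))$. In the same way, for bounded $\zeta,\zeta'$,
$$w\bigl(\chi(\sqrt h\,\zeta'),\chi(\sqrt h\,\zeta)\bigr)=\hat w\bigl(\zeta-\zeta'+O(\sqrt h)\bigr).\tag{2.1}$$
Call $w$ **reduced** if $\hat w$ is orthogonal, in $L^2$ of the unit ball, to all polynomials of degree at most 2.

Fix a smooth radial cutoff $\vartheta$, supported in the chart and equal to 1 near $0$. For $p\in\mathcal S$ let $R_p\in\mathcal B$ be given by $R_p(o,\chi(v))=\vartheta(v)p(v,v)/2h$ in the chart, and by zero outside it. Then $|R_p|\le C|p|u^2$. By evenness, $V_\gamma-R_\gamma=O(hu^4)$.

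For $U\in\mathcal B$ put
$$\Phi U(x,y)=-\log\int e^{-U(x,z)-U(z,y)}\,d\mu(z).$$
Let $\nu_{xy}$ be the probability measure with density proportional to this integrand, and put
$$T_Uw(x,y)=\int\bigl(w(x,z)+w(z,y)\bigr)\,d\nu_{xy}(z).$$
The operator $T_U$ is the derivative of $\Phi$ at $U$. Jensen's inequality gives
$$T_U(U-U')\le\Phi U-\Phi U'\le T_{U'}(U-U').\tag{2.2}$$
The equation to be studied is
$$r\,\Phi U=U+R_p+\text{const}.\tag{2.3}$$
Up to additive constants, its nonconstant solutions with $p=0$ are the potentials of the flip-flop states.

## 3. Mathematical properties of expansion

For $\xi$ in the Lie algebra of $G$, let $U_\xi$ and $U_{\xi\xi}$ be the first two derivatives of $U(e^{s\xi}x,y)$ at $s=0$. The function $U_{\xi\xi}$ is symmetric, and it has mean zero in each variable. The last assertion of the next lemma is of Mermin–Wagner type. For class functions on groups compare [7, 13].

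**Lemma 1** *Every solution $U\in\mathcal B$ of (2.3) is smooth, and*
$$U_{\xi\xi}\le\tfrac r4\,T_UU_{\xi\xi}-(R_p)_{\xi\xi}.\tag{3.1}$$
*Every flip-flop state has $r>2$.*

**Proof** Put $K=e^{-U}$, and $\omega(a)=\sup|K(ax,y)-K(x,y)|$ for $a\in G$. Write $K=K_0+K_1$ in $\mathcal B$, with $K_0$ smooth and $|K_1|\le\eta$. Since
$$\int K_1(ax,z)K(z,y)\,d\mu(z)=\int K_1(x,z)K(az,y)\,d\mu(z),$$
Equation (2.3) gives $\omega(a)\le C_\eta\operatorname{dist}(a,1)+C'\eta\,\omega(a)$, where $C'$ does not depend on $\eta$. Taking $\eta$ small shows that $K$ is Lipschitz. Expansion is convolution on $G$. The convolution of two Lipschitz functions is $C^2$, and that of two $C^j$ functions is $C^{2j}$. Hence $K$ is smooth.

The substitution $z\mapsto e^{s\xi/2}z$ gives
$$\Phi U(e^{s\xi}x,y)=-\log\int\exp\bigl(-U(e^{s\xi/2}x,z)-U(e^{s\xi/2}z,y)\bigr)\,d\mu(z).$$
The second derivative at $0$ equals $\frac14T_UU_{\xi\xi}$ minus a variance. This proves (3.1).

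Let $p=0$ and $M=\max U_{\xi\xi}\geq 0$. There is $\kappa>0$ with $\nu_{xy}\ge\kappa\mu$ for all $x,y$. As $U_{\xi\xi}$ has mean zero, (3.1) gives $M\le\frac r2(1-\kappa)M$. If $r\le2$, then $M=0$. In that case $U(e^{s\xi}x,y)$ is concave and bounded in $s$ for every $\xi$, so $U$ is constant. ∎

**Lemma 2** *Let $2\le r\le3$, let $\gamma$ range over a compact set of metrics, and put*
$$\beta(\gamma)=\Bigl(\frac r2-1\Bigr)\gamma-\frac{rh}{12}\,\mathrm{Ric}(\gamma).$$
*Then, uniformly on $X\times X$,*
$$r\,\Phi V_\gamma=V_\gamma+R_{\beta(\gamma)}+\mathrm{const}+O\bigl((\varepsilon+h|\beta(\gamma)|)(1+u^4)\bigr).$$

**Proof** One has $2\Phi V_\gamma=V_\gamma-2\log Z$, where
$$Z=\int e^{-f/2h}\,d\mu,\qquad f(z)=d_\gamma(x,z)^2+d_\gamma(z,y)^2-\tfrac12d_\gamma(x,y)^2\ge0 .$$
Take $x=o$ and $y=\chi(v)$, with $v$ in a small fixed ball. Then $f$ vanishes only at the midpoint of $x$ and $y$. It is smooth in $(\gamma,v,z)$ for $z$ near $o$, and is bounded away from zero for other $z$.

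At the end of a short geodesic with velocity $a$ on $[0,1]$, the Hessian of half the squared distance from its start is $I-\frac13\mathrm{Rm}(\cdot,a)a+O(|a|^3)$. Apply this to both halves of the geodesic from $x$ to $y$. At the midpoint it gives
$$\log\det\bigl(\tfrac14\mathrm{Hess}f\bigr)=-\tfrac1{12}\mathrm{Ric}(v,v)+O(|v|^3).$$
The measure $\mu$ is a multiple of the volume of $\gamma$. Laplace's method with parameters therefore yields
$$\log Z=\text{const}+B_0(v)+hB_1(v)+O(h^2),$$
with $B_0,B_1$ smooth and $B_0(v)=\frac1{24}\mathrm{Ric}(v,v)+O(|v|^3)$. Both functions are even, because $Z\in\mathcal B$. Thus
$$2\Phi V_\gamma=V_\gamma-R_{h\mathrm{Ric}(\gamma)/6}+\text{const}+O\bigl(\varepsilon(1+u^4)\bigr)\tag{3.2}$$
near the diagonal.

For arbitrary $x,y$, integration over a ball of radius $h$ about a midpoint gives $h^m/C\le Z\le1$. Away from the diagonal $\varepsilon u^4\ge\log(1/h)/C$, so (3.2) holds there too. Now multiply by $r/2$, and use $V_\gamma-R_\gamma=O(hu^4)$ and $r-2\le C(h+|\beta(\gamma)|)$. ∎

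## 4. A linear estimate

Let $h\to0$ and fix a metric $g$. Define $Pf(\zeta)=\mathbb Ef(\zeta/2+\zeta')$, where $\zeta'$ is a centred normal vector with covariance $\frac12g^{-1}$. This is an Ornstein–Uhlenbeck operator. The Hermite polynomials for the covariance $\frac23g^{-1}$ form a complete system of eigenfunctions, with eigenvalue $2^{-k}$ in degree $k$.

**Definition 3** A sequence of operators $T=T_U$ is **tame** for $g$ if the following hold.

i) For all $k$ and $L$, $\widehat{Tw}-2P\hat w\to0$, uniformly for $|\zeta|\le L$ and for $w\in\mathcal B$ with $|w|\le(1+u)^k$.

ii) There are **weights** $W\in\mathcal B$ and a fixed $k$ such that $(1+u^4)/C\le W\le C(1+u)^k$ and $TW\le W/3+C$.

**Lemma 3**

a) *If $U\ge u/C-C$ and $\hat U\to\frac12g(\zeta,\zeta)$ locally uniformly, then $T_U$ satisfies i).*

b) *If $U=V_g+o(1+u^2)$ uniformly, then $T_U$ is tame with weights comparable to $1+u^4$, and $T_UU\le\frac35U+C$.*

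**Proof** a) Take $x=o$, $y=\chi(\sqrt h\zeta)$ and $z=\chi(\sqrt h\zeta')$. By (2.1), the unnormalised density of $\nu_{xy}$ in the coordinate $\zeta'$ converges locally uniformly to a multiple of the normal density with mean $\zeta/2$ and covariance $\frac12g^{-1}$. The lower bound on $U$ makes the tails uniformly negligible against every polynomial. So $\int w(x,z)\,d\nu_{xy}=P\hat w(\zeta)+o(1)$. By invariance the other term is $P\hat w(-\zeta)+o(1)$, and $P\hat w$ is even.

b) Use $g$ as background metric, and let $|U-u^2/2|\le\eta(1+u^2)$ with $\eta\to0$. For a pair $x,y$ put $u=u(x,y)$, $a=u(x,z)$, $b=u(z,y)$ and $Q=a^2+b^2-u^2/2$. Since $a+b\ge u$,
$$(a-u/2)^2+(b-u/2)^2\le Q .$$
The density of $\nu_{xy}$ is proportional to $\exp(-Q/2+O(\eta(1+u^2+Q)))$. The set $\{Q\le t\}$ has measure at most $Ch^{m/2}(u+\sqrt t)^m$. On the ball of radius $\sqrt h$ about a midpoint, $Q\le2u+2$. Hence
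$$\int e^{Q/4}d\nu_{xy}\le e^{C(1+u+\eta u^2)},\qquad\text{and so}\qquad\int Q^2\,d\nu_{xy}\le C(1+u+\eta u^2)^2 .$$
The two required inequalities now follow from $a^4+b^4\le u^4/4+CQ^2$ and $a^2+b^2=u^2/2+Q$. ∎

The next lemma says that a quadratic defect in the equilibrium equation cannot be absorbed by changing the potential.

**Lemma 4** *Let $r\to2$, and let $T,T'$ be tame for $g$, with weights $W,W'$. Suppose that $w$ is reduced, $p\in\mathcal S$, $c\in\mathbb R$, $|s|\le\delta(1+u^4)$, and*
$$rTw\le w+R_p+c+s\le rT'w .\tag{4.1}$$
*All these data may depend on $n$. Then $|p|+|c|\le C\delta$ and $-C\delta W\le w\le C\delta W'$.*

**Proof** Let $M$ be the least number with $-MW\le w\le MW'$. Evaluating (4.1) at $(o,o)$ and using i) gives $|c|\le C(M+\delta)$. At some pair one of the two bounds on $w$ is attained. If it is the upper one, then ii) gives, at that pair,
$$MW'\le\tfrac34MW'+CM+C(|p|+\delta)W' .$$
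If it is the lower one, the same holds with $W$. Choose $L$ so large that the term $CM$ is at most one eighth of the left side when $u>L$. Whether or not the pair has $u>L$, it follows that
$$M\le C\Bigl(|p|+\delta+\sup_{u\le L}|w|\Bigr).\tag{4.2}$$

Suppose that the lemma fails. After rescaling and passing to a subsequence, $M+|p|=1$, $\delta\to0$, and $p,c$ have limits $p_*,c_*$. By i),
$$\hat w+\tfrac12p_*(\zeta,\zeta)+c_*=4P\hat w+o(1)$$
locally uniformly. The functions $\hat w$ obey a fixed polynomial bound, so the functions $P\hat w$ are locally equicontinuous. A further subsequence of $\hat w$ therefore converges locally uniformly to a function $f$ of polynomial growth with
$$(4P-1)f=\tfrac12p_*(\zeta,\zeta)+c_* .$$
The left side has no Hermite component of degree 2, so $p_*=0$. The components of $f$ of degree above 2 vanish too. As $w$ is reduced, $f=0$. Then (4.2) gives $M+|p|\to0$, a contradiction. ∎

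## 5. The shape of a narrow state

**Theorem 1** *Every narrow sequence has a subsequence with a shape. Every shape $g$ is an Einstein metric:*
$$\mathrm{Ric}(g)=\lambda g,\qquad\lambda=\lim\frac{3(r-2)}h\ge0 .$$
*Along a subsequence there are metrics $\gamma\to g$ with*
$$|U-V_\gamma|\le C\varepsilon(1+u^4).\tag{5.1}$$

A preparatory lemma rules out oscillation below the scale $\sqrt h$. It is a local form of the last part of Lemma 1.

**Lemma 5** *Let $h\to0$ and $2\le r\to2$. Let $U\ge0$ solve (2.3) with $p$ bounded, and suppose that*
$$u^2/C-C\le U\le C(1+u)^3,\qquad T_UU\le\tfrac35U+C.\tag{5.2}$$
*Then $hU_{\xi\xi}\le C(1+\sqrt U)$ for $\xi$ in any fixed bounded set.*

**Proof** Put $T=T_U$, $w=hU_{\xi\xi}$ and $\Omega=\sqrt U$. By (3.1), $w\le\frac r4Tw+C_1$. By Cauchy–Schwarz, $T\Omega\le\sqrt{2TU}$, so $\frac r4T\Omega\le\frac23\Omega+C_0$.

Let $\theta>0$ be a constant chosen below. Let $M\geq0$ be the maximum of $w/(1+\theta\Omega)$, attained at $(x,y)$, and put $D=M(1+\theta\Omega)-w\ge0$. Once $r/2-1\le\theta$, the two inequalities above give, at $(x,y)$,
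$$\tfrac12TD\le\theta M(C_0+1-\Omega/3)+C_1 .$$
If $\theta M\le C_1$ there is nothing to prove. Otherwise $\Omega(x,y)\le3(C_0+2)$, so $u(x,y)$ is bounded independently of $\theta$.

Take a smooth probability density $\psi$ on the ball of radius $\sqrt h$ about $x$, with derivatives of order $j\le2$ bounded by $Ch^{-(m+j)/2}$. By (5.2), $\nu_{xy}\ge\kappa\psi\mu$ for a constant $\kappa>0$ independent of $\theta$. Two integrations by parts give $\int w(x,z)\psi(z)\,d\mu\le C_2$. Hence $TD(x,y)\ge\kappa(M-C_2)$, and
$$\tfrac12\kappa(M-C_2)\le\theta M(C_0+2).$$
The choice $\theta=\kappa/(4C_0+8)$ gives $M\le2C_2$. ∎

**Proof of Theorem 1** By Lemma 1, $r>2$. By Cauchy–Schwarz, $K^2$ is maximal on the diagonal, so $U\ge0$. With $Y=U(x,z)+U(z,y)$ the equilibrium equation reads
$$e^{-U(x,y)/r}=Z^{-1}\int e^{-Y}d\mu(z),\qquad Z=\int e^{-2U(o,z)}d\mu(z).\tag{5.3}$$
By narrowness, $Z$ is comparable to $h^{m/2}$.

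*Step 1. The bounds (5.2).* Let $M(t)=\sup_{u\le t}U$. Restricting (5.3) to a ball of radius $\sqrt h/4$ about a midpoint gives $M(t)\le2rM(t/2+1/4)+C$. As $M(1)\le A$, iteration yields $U\le C(1+u)^3$.

Let $\alpha(t)=\sup(tu-U)\geq0$, so that $Y\ge tu(x,y)-2\alpha(t)$. For $t\ge1/A$, apply this to the fraction $1-1/(4At)$ of $Y$ in (5.3), and integrate the rest using narrowness. Since $U\ge 2U/r$, the result is
$$\alpha\bigl(2t-\tfrac1{2A}\bigr)\le4\alpha(t)+C\log(2+t).$$
Iterate along $t_j=(1+2^j)/2A$, starting from $\alpha(1/A)\le A$. This gives $\alpha(t)\le C(1+t^2)$, and so $U\ge u^2/C-C$.

Equation (5.3) also gives $\int e^{9Y/10}d\nu_{xy}\le Ce^{U(x,y)/2}$. Therefore
$$\nu_{xy}\bigl(Y>\tfrac59U(x,y)+t\bigr)\le Ce^{-9t/10}.$$
This completes (5.2). As $(5/9)^2<1/3$, it also shows that $W=1+U^2$ satisfies condition ii) of Definition 3.

*Step 2. The local limit is Gaussian.* By Lemma 5, the function $s\mapsto U(e^{s\sqrt h\xi}x,y)$ is nonnegative on $[-1,1]$, with values and second derivative at most $C(1+u)^3$. Hence $\sqrt h|U_\xi|\le C(1+u)^3$. Along a subsequence, $\hat U$ thus converges locally uniformly to an even, $H$-invariant, locally Lipschitz function $f$. It satisfies $f(0)=0$ and $f\ge|\zeta|^2/C-C$, and its gradient has polynomial growth. By (2.1) and (5.3),
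$$e^{-f/2}=\text{const}\cdot e^{-f}*e^{-f}.\tag{5.4}$$
In particular $f$ is $C^1$.

The next argument is modelled on the equality case of the Fisher information inequality [3, 14]. Let $(X_1,X_2,X_3)$ have density proportional to $e^{-\sum f(X_i)}$ on the space $X_1+X_2+X_3=0$. Let $j$ be a partial derivative of $f$. It is odd, and differentiation of (5.4) gives $\mathbb E[j(X_1)\mid X_3]=-\frac12j(X_3)$. By exchangeability,
$$\mathbb E\bigl(j(X_1)+j(X_2)+j(X_3)\bigr)^2=\bigl(3-\tfrac62\bigr)\,\mathbb E\,j(X_3)^2=0 .$$
So $j$ is additive and continuous, hence linear. Thus $f=\frac12g(\zeta,\zeta)$ for a metric $g$. By Lemma 3a) and Step 1, $T_U$ is tame for $g$.

*Step 3. The Einstein equation.* Write the projection of $\hat w$ onto polynomials of degree at most 2, in $L^2$ of the unit ball, as $\text{const}+\frac12\Pi w(\zeta,\zeta)$. Then $\Pi U\to g$, and $\Pi V_\gamma=\gamma+O(h)$. Brouwer's theorem, applied to $\gamma\mapsto\gamma-\Pi V_\gamma+\Pi U$, gives $\gamma\to g$ and constants $c_1$ such that $w=U-V_\gamma-c_1$ is reduced.

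By (2.2) and Lemma 2, Inequality (4.1) holds with
$$T=T_U,\qquad T'=T_{V_\gamma},\qquad p=-\beta(\gamma),\qquad\delta=C(\varepsilon+h|\beta(\gamma)|).$$
Lemma 4 gives $|\beta(\gamma)|\le C\delta$, and hence $|\beta(\gamma)|\le C\varepsilon$. This says that
$$\mathrm{Ric}(\gamma)=\frac{6(r-2)}{rh}\,\gamma+O\bigl(h\log(1/h)\bigr),$$
and the Einstein equation follows in the limit.

Lemma 4 also gives $-C\varepsilon(1+U^2)\le w\le C\varepsilon(1+u^4)$. Evaluation at $(o,o)$ shows that $|c_1|\le C\varepsilon$. Where $w<0$ one has $U\le V_\gamma+c_1$, so (5.1) follows. In particular $g$ is the shape of the subsequence. If the original sequence has a shape, the argument applies to each of its subsequences, which proves the formula for $\lambda$. ∎

**Remark** Wang and Ziller [16] found a simply connected space $SU(4)/SU(2)$ with no invariant Einstein metric. By Theorem 1 it carries no narrow sequence.

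## 6. Construction of flip-flop states

The first step is to solve the equilibrium equation up to a quadratic defect, for every metric.

**Lemma 6** *Let $\gamma$ range over a compact set of metrics. For small $h$ and $2\le r\le2+h$, Equation (2.3) has a solution $(U,p)=(U(\gamma),p(\gamma))$, continuous in $\gamma$, which satisfies (5.1) and*
$$|p(\gamma)-\beta(\gamma)|\le C\varepsilon .$$

**Proof** Give $\mathcal B$ the norm $\|w\|=\sup|w|/(1+u^4)$. For reduced $w$ with $\|w\|<h^{3/2}$, and for $p\in\mathcal S$ and $c\in\mathbb R$, define
$$\Psi(w,p,c)=r\,\Phi(V_\gamma+w)-(V_\gamma+w)-R_p-c .$$
Such a function $w$ is $O(\sqrt h(1+u^2))$. So Lemma 3b) applies to $V_\gamma+w$ along every sequence with $h\to0$ and $\gamma$ convergent. By (2.2) and Lemma 4,
$$\|w-w'\|+|p-p'|+|c-c'|\le C\,\|\Psi(w,p,c)-\Psi(w',p',c')\| .\tag{6.1}$$
The constant is uniform, since a sequence of counterexamples would have a subsequence with $\gamma$ convergent.

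By (6.1) the derivative of $\Psi$ is injective. It is the map
$$(\dot w,\dot p,\dot c)\mapsto rT_{V_\gamma+w}\dot w-(\dot w+R_{\dot p}+\dot c).$$
The bracket is an isomorphism onto $\mathcal B$. The operator $T_U$ is compact on $\mathcal B$: at $x=o$ its first term is an integral operator with continuous kernel, and its second term is the transpose of the first. Hence the derivative is invertible.

By Lemma 2 there is $c_0$ such that $s=\Psi(0,\beta(\gamma),c_0)$ has norm at most $C\varepsilon$. Consider the equation $\Psi=(1-t)s$ for $0\le t\le1$. By (6.1), its solutions are unique, are Lipschitz in $t$, and lie within $C\varepsilon=o(h^{3/2})$ of $(0,\beta(\gamma),c_0)$. So the set of $t$ for which a solution exists is closed. It is open by the inverse function theorem, and it contains $0$. Hence it contains $1$. Continuity in $\gamma$ follows from uniqueness and the implicit function theorem. ∎

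**Definition 4** A metric $g$ with $\mathrm{Ric}(g)=\lambda g$ and $\lambda>0$ is **nondegenerate** if $\lambda$ is not an eigenvalue of the derivative of $\mathrm{Ric}$ at $g$, acting on $\mathcal S$.

**Theorem 2** *Let $g$ be a nondegenerate Einstein metric with constant $\lambda>0$. For every $r>2$ close enough to 2 there is a flip-flop state with potential*
$$U=\bigl(1+O(h\log\tfrac1h)\bigr)\frac{d_g^2}{2h}+O\bigl(h^2\log\tfrac1h\bigr),\qquad h=\frac{6(r-2)}{\lambda r}.$$
*As $r\to2$ these states are narrow with shape $g$.*

**Proof** Rescale so that $\lambda=1$. Then $r\le2+h$, and $\beta(\gamma)=\frac{rh}{12}(\gamma-\mathrm{Ric}(\gamma))$. By Lemma 6,
$$\frac{12}{rh}\,p(\gamma)=\gamma-\mathrm{Ric}(\gamma)+O\bigl(h\log(1/h)\bigr)$$
near $g$. The map $\gamma\mapsto\gamma-\mathrm{Ric}(\gamma)$ vanishes at $g$ and has invertible derivative there. By Brouwer's theorem, $p$ has a zero within $Ch\log(1/h)$ of $g$. At this zero $U(\gamma)$ solves the equilibrium equation, and (5.1) gives the estimate. ∎

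### Examples

If $\dim\mathcal S=1$, the derivative of $\mathrm{Ric}$ is zero. Theorem 2 thus applies to the spheres $SO(m+1)/SO(m)$ with $m\ge2$, and to all irreducible symmetric spaces of compact type.

The metrics on the flag manifold $SU(3)/T^2$ are triples $(x_1,x_2,x_3)$, and the Ricci tensor has components
$$\frac12+\frac{x_i^2-x_j^2-x_k^2}{12x_jx_k}.$$
Up to scale, the Einstein metrics are $(1,1,1)$ with $\lambda=5/12$, and the three permutations of $(1,1,2)$ with $\lambda=1/3$. The derivative has eigenvalues $0,\frac14,\frac14$ in the first case and $0,0,\frac12$ in the second. So this space has exactly four shapes up to scale.

## 7. Tori

Suppose that $\lambda=0$ in Theorem 1. By Bochner's theorem [2] all Killing fields are parallel, so $X=\mathbb R^m/\Lambda$ and $G$ acts by translations. This is the setting from now on. Metrics are positive definite matrices, and elements of $\mathcal B$ are even functions of $y-x$.

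**Definition 5** Let $\ell(g)$ be the least $g$-length of a nonzero vector in $\Lambda$, and let $\mathrm{Min}(g)$ be the set of lattice vectors of that length. The metric is **semi-eutactic** if
$$g^{-1}=\sum_{v\in\mathrm{Min}(g)}a_v\,vv^T$$
with all $a_v\ge0$. It is **eutactic** if all $a_v$ can be taken positive.

Eutactic lattices include $\mathbb Z^m$. By Voronoi's theorem they also include every lattice that locally maximises packing density, such as $E_8$ and the Leech lattice [9, 15].

**Theorem 3**

a) *Every shape $g$ on a torus is semi-eutactic, and $h\log(r-2)\to-\ell(g)^2/6$.*

b) *Let $g$ be eutactic. For all $r>2$ close enough to 2 there are flip-flop states which, as $r\to2$, are narrow with shape $g$. Here $h$ is defined by*
$$r-2=e^{-\ell(g)^2/6h}.\tag{7.1}$$

The effect to be detected is far smaller than the error in (5.1). It is isolated by an exact identity, one side of which involves only triangles that wind around the torus.

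**Lemma 7** *Let $h\to0$, $2\le r\to2$, $\gamma\to g$ and $p\to0$. Let $U$ satisfy (2.3) and (5.1). Then there are numbers $\rho>0$ with $h\log\rho\to-\ell(g)^2/6$, and convex combinations $S$ of the matrices $vv^T$, $v\in\mathrm{Min}(g)$, such that*
$$2g^{-1}pg^{-1}=(r-2)g^{-1}-\rho S+o(r-2+\rho).\tag{7.2}$$

**Proof** Let $X_1,X_2,X_3$ be points of the torus with sum zero and joint density proportional to $e^{-\sum U(X_i)}$. Let $\bar X_i$ be the representative of $X_i$ in the Voronoi cell of $\gamma$. Put
$$\omega=\bar X_1+\bar X_2+\bar X_3\in\Lambda,\qquad J=\nabla U(X_1)+\nabla U(X_2)+\nabla U(X_3),$$
where $\nabla$ is the column of partial derivatives. Differentiation of (2.3) gives
$$\mathbb E[\nabla U(X_1)\mid X_3]=-\tfrac1r(\nabla U+\nabla R_p)(X_3).$$
By exchangeability,
$$\mathbb E[J\omega^T]=3\Bigl(1-\frac2r\Bigr)\mathbb E\bigl[\nabla U(X_3)\bar X_3^T\bigr]-\frac6r\,\mathbb E\bigl[\nabla R_p(X_3)\bar X_3^T\bigr].\tag{7.3}$$

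*The right side.* The density of $X_3$ is proportional to $\exp(-(1+1/r)U-R_p/r)$. By (5.1), $\bar X_3/\sqrt h$ converges, with all moments, to a normal vector with covariance $\frac23g^{-1}$. The last expectation in (7.3) is therefore $\frac23pg^{-1}+o(|p|)$. Integration by parts over the Voronoi cell has an exponentially small boundary term, and gives
$$\mathbb E\bigl[\bigl((1+1/r)\nabla U+\nabla R_p/r\bigr)(X_3)\,\bar X_3^T\bigr]=I+o(1).$$
So the other expectation tends to $\frac23I$. The right side of (7.3) equals
$$(r-2)I-2pg^{-1}+o(r-2+|p|).$$

*The left side.* By Lemma 3b), Lemma 5 applies to $U+1$. It bounds the second directional derivatives of $U$ from above by $Ch^{-3/2}$. In particular $|\nabla U|\le Ch^{-3/2}$. Moreover $|U-V_\gamma|\le C\log(1/h)$. Taylor's formula with steps $\pm h^{3/4}$ then gives $h\nabla U(x)=\gamma x+o(1)$, uniformly on compact subsets of the open Voronoi cell of $g$.

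Now use the identity
$$\sum|\bar X_i|_\gamma^2=\tfrac13|\omega|_\gamma^2+\sum|\bar X_i-\omega/3|_\gamma^2 .$$
For $v\in\mathrm{Min}(g)$ the point $v/3$ is interior to the cell. Together with (5.1), the identity shows that $\rho=\mathbb P(\omega\ne0)/h$ satisfies $h\log\rho\to-\ell(g)^2/6$. It also shows that, given $\omega\ne0$ and outside an event of exponentially small conditional probability, $\omega$ belongs to $\mathrm{Min}(g)$ and each $\bar X_i$ lies in a small fixed ball about $\omega/3$. There $hJ=g\omega+o(1)$. The exceptional event is negligible, because $|J|\le Ch^{-3/2}$. Hence the left side of (7.3) is $\rho(gS+o(1))$, with $S$ as stated.

Comparison of the two sides first gives $|p|\le C(r-2+\rho)$, and then (7.2). ∎

**Proof of Theorem 3** a) By Theorem 1, every subsequence has a further subsequence to which Lemma 7 applies with $p=0$, and along which $S$ converges. Multiply (7.2) by $g$ and take the trace. As $\mathrm{tr}(gS)=\ell(g)^2$, this gives $\rho/(r-2)\to m/\ell(g)^2$. Both assertions follow.

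b) The following degree argument is suggested by Ash's description of eutactic lattices as topological critical points [1]. Choose coordinates with $g=I$, and write $\ell=\ell(g)$. Give symmetric matrices the trace inner product. Split each of them as $q=q_0+q_1$, where $q_1$ lies in the span of the $vv^T$ with $v\in\mathrm{Min}(g)$, and $q_0$ is orthogonal to that span. For small $\delta>0$ define
$$\Theta(q)=q_1-q_0-\delta^3I .$$
This map has degree $\pm1$ about zero on the sphere $|q|=\delta$. If $\delta$ is small enough, then $\gamma=I+q$ has $\mathrm{Min}(\gamma)\subset\mathrm{Min}(g)$ on this sphere, and two implications hold.

First, suppose that $\ell(\gamma)\le\ell$. For $v\in\mathrm{Min}(\gamma)$,
$$v^T\Theta(q)v=v^Tqv-\delta^3\ell^2<0.\tag{7.4}$$

Second, suppose that $\ell(\gamma)\ge\ell$. Then $v^Tq_1v\ge0$ for all $v\in\mathrm{Min}(g)$. Eutaxy gives $\mathrm{tr}\,q_0=0$ and
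$$\mathrm{tr}\,q_1=\sum a_v|v^Tq_1v|\ge|q_1|/C\ge2|q_1|^2 .$$
Therefore
$$\mathrm{tr}\bigl(\gamma^{-1}\Theta(q)\bigr)=\mathrm{tr}\,q_1-|q_1|^2+|q_0|^2+O(\delta^3)\ge\delta^2+O(\delta^3)>0.\tag{7.5}$$

Fix such a $\delta$, define $h$ by (7.1), and take $p(\gamma)$ from Lemma 6. I claim that for small $h$
$$\mathrm{tr}\bigl(\gamma^{-1}p(\gamma)\gamma^{-1}\Theta(q)\bigr)>0\qquad\text{whenever }|q|=\delta.\tag{7.6}$$
Suppose not, and take counterexamples with $h\to0$ and $\gamma\to\gamma_*$. Apply Lemma 7 with $\gamma_*$ in the role of $g$. Along a subsequence,
$$\frac{2\gamma^{-1}p(\gamma)\gamma^{-1}}{r-2+\rho}\to\theta\gamma_*^{-1}-(1-\theta)S_*,\qquad\theta=\lim\frac{r-2}{r-2+\rho},$$
where $S_*$ is a convex combination of the $vv^T$ with $v\in\mathrm{Min}(\gamma_*)$. Compare the exponential rates of $\rho$ and $r-2$. If $\theta>0$, then $\ell(\gamma_*)\ge\ell$, and (7.5) applies. If $\theta<1$, then $\ell(\gamma_*)\le\ell$, and (7.4) applies. So the limit has positive inner product with $\Theta(\gamma_*-I)$, a contradiction.

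By (7.6), the map $q\mapsto\gamma^{-1}p(\gamma)\gamma^{-1}$ has the same degree as $\Theta$. So $p$ has a zero within $\delta$ of $g$, and this zero gives a flip-flop state. Let $\delta$ tend to zero sufficiently slowly as $r\to2$. By (5.1), the resulting states are narrow with shape $g$. ∎

In dimension two a semi-eutactic lattice has two or three pairs of minimal vectors. Two pairs must be orthogonal, and three pairs force the hexagonal lattice. Both lattices are eutactic, so the shapes are exactly the square and the hexagonal tori.

### Matrices of finite order

Let $X_N=N^{-1}\Lambda/\Lambda$. This is the node set of the graph $TORUS(N,\dots,N)$ of [4].

**Theorem 4** *Let $g$ be eutactic and $\eta>0$. Let $r>2$ be close enough to 2, and define $h$ by (7.1). For all sufficiently large odd $N$ there is a positive, symmetric, translation invariant stochastic matrix $M$ on $X_N$ with*
$$\Gamma_r(M^2)=M\ne M^2,\qquad\bigl|2h\log(M_{xx}/M_{xy})-d_g(x,y)^2\bigr|\le\eta .$$

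**Proof** Fix a small $\delta$ in the preceding proof, and then $r$ so close to 2 that (7.6) holds. Take coordinates with $\Lambda=\mathbb Z^m$. Let $\mathcal A$ be the Banach algebra of real even functions whose Fourier coefficients satisfy
$$\|f\|_{\mathcal A}=\sum_k(1+|k|_\infty)|f_k|<\infty .$$
By the Wiener–Lévy theorem, the logarithm is analytic on its positive elements.

Put $f_k^N=\sum_{k'\equiv k\bmod N}f_{k'}$, and define
$$f*_Nf'=\sum_{|k|_\infty<N/2}f_k^N\,(f')_k^N\,e^{2\pi ik\cdot x}.$$
On $X_N$ this is the normalised discrete convolution of the restrictions of $f$ and $f'$. For $k$ in the range of summation, $|f_k^N-f_k|\le2\|f\|_{\mathcal A}/N$. Outside that range, $|f_k|$ obeys the same bound. Hence
$$\|f*_Nf'-f*f'\|_{\mathcal A}\le\frac CN\|f\|_{\mathcal A}\|f'\|_{\mathcal A}.\tag{7.7}$$

Regard (2.3), together with the condition that $U-V_\gamma$ be reduced, as a system for $U\in\mathcal A$, $p$ and the constant. The solutions of Lemma 6 are smooth by Lemma 1, so they lie in $\mathcal A$. At these solutions $T_U$ is compact on $\mathcal A$, because it factors through convolution with a smooth function. The derivative of the system thus has index zero. It is injective by (6.1), and hence invertible. The implicit function theorem, with the uniqueness given by (6.1), shows that $U(\gamma)$ is continuous in $\mathcal A$.

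Replace $*$ by $*_N$ in $\Phi U=-\log(e^{-U}*e^{-U})$. By (7.7) this perturbation tends to zero in $C^1$ near the compact family of solutions with $|\gamma-g|\le\delta$. For large $N$ the perturbed system therefore has solutions $(U_N(\gamma),p_N(\gamma))$ that are continuous in $\gamma$ and converge uniformly to $(U(\gamma),p(\gamma))$. Inequality (7.6) persists, so $p_N$ has a zero.

At that zero, restrict $e^{-U_N}$ to $X_N$ and normalise the columns. The resulting matrix satisfies $\Gamma_r(M^2)=M$. The estimate follows from (5.1) when $\delta$ and $h$ are small and $N$ is large. For the same reason $M$ is not constant. Being positive, symmetric and stochastic, it is then not idempotent. ∎

## 8. Conclusions and further research

On a compact homogeneous space, the narrow flip-flop states of the *MCL* process obey one of two classical balance conditions. In the curved case the Ricci curvature is the same in every direction. In the flat case the shortest closed geodesics, suitably weighted, cover all directions evenly. Each condition is sufficient in its nondegenerate or strictly positive form.

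Three limitations should be noted. Degenerate Einstein metrics, and lattices that are semi-eutactic without being eutactic, are left undecided. States that are not narrow are not classified. Exact matrices of finite order have been obtained for tori only.

### Questions

- Which of the undecided metrics are shapes?
- Is the state in Theorem 2 locally unique? Can its number of unstable directions be read from the spectrum of the derivative of $\mathrm{Ric}$?
- Is there a sequence of finite flip-flop matrices whose geometry approaches that of a round sphere?
- Lemma 2 suggests that negative Einstein metrics correspond to $r<2$. Does hyperbolic space carry such states, and do they attract nearby invariant kernels?
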